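# Resolution complete reach-and-avoid controller designs for fleets of nonlinear systems without communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reach-and-avoid problems for a fleet of nonlinear systems among unknown static obstacles. Each agent carries a translating compact body in $\mathbb R^p$, $p\ge2$, satisfies the Lyapunov assumptions of Lanza and Braun (2024), and starts near an equilibrium. The agents share a coordinate frame, a margin $\delta$ and a fixed schedule. They sense only within distance $6\delta$, do not communicate, and have clocks with unknown bounded drift. We construct a deterministic hybrid controller that avoids all collisions and steers all outputs to their targets whenever a joint path with clearance $7\delta$ exists. If the clocks agree up to a bounded offset and the fleet size $N$ is known, the references arrive within time $D^{O(pN)}$, where $D$ collects the normalized problem size and the time constants. An example with disconnected bodies shows that the order of this exponent is optimal, even for a central planner. For one agent, the design removes the boundedness hypothesis from the main theorem of Lanza and Braun, whose own controller can stall without it.

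## 1. Introduction

A reach-and-avoid controller has to bring an output to a target without entering unsafe sets. For a single vehicle, hybrid feedback achieves this globally among ellipsoids (Berkane et al., 2021), convex obstacles (Sawant et al., 2024) and non-convex planar obstacles (Sawant et al., 2023). Search algorithms cover arbitrary obstacles in any dimension when a clearance is given (Brown Kramer and Sabalka, 2009).

Reference governors (Garone et al., 2017) transfer such motions to nonlinear plants. Lanza and Braun (2024) combine hybrid virtual dynamics with a Lyapunov based governor. Their main result, Theorem 4.1, concerns one plant among disjoint spherical obstacles. It gives forward completeness, safety and, provided that the plant state stays bounded, convergence. They leave fleets of robots to future work.

Fleets are harder because an agent may have to leave its target to let others pass, and because no agent can tell whether the whole fleet has arrived. Verginis and Dimarogonas (2020) give a decentralized design for second-order dynamics in sphere worlds. The decentralized planners of Knepper and Rus (2013), Čáp et al. (2015) and Lee et al. (2025) have completeness guarantees, but they exchange messages. Without communication, liveness has been shown for doorways and intersections (Chandra et al., 2025) and for a class of conflicts along prescribed paths (Sinhmar et al., 2026). Zhu and Lin (2023) compute communication-free grid policies for a given map and given goals, and these policies exist only if parked agents block nobody.

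A separate line of work concerns fixed action sequences that solve all instances of a problem. Examples are universal traversal sequences (Aleliunas et al., 1979) and the universal plans of Timperi et al. (2024) for a single robot, which are the closest in spirit to our virtual dynamics.

In this paper we keep the two-layer structure of Lanza and Braun and redesign both layers. Theorem 4.1 extends their result in three directions.

- It covers any number of heterogeneous plants and arbitrary closed obstacle sets, without communication. Under the assumptions of Section 2 and for small initial tracking errors, it solves every instance that has a joint path with clearance $7\delta$. We are not aware of an earlier communication-free controller with this property.
- It requires no boundedness of the plant states.
- For clocks with bounded offsets and a known fleet size, it bounds the arrival time of the references with an exponent of optimal order.

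The result concerns what can be guaranteed. The controller is a search procedure, and for one robot among spheres it will usually be far slower than a reactive law.

Several ingredients are known. The derandomization follows Aleliunas et al. (1979). The reference updates follow the sequential composition of Burridge et al. (1999). The logic variable resembles the content and discontent states of Young (2009). Exponentially long motions of interlocking bodies go back to Chazelle et al. (1984).

Section 2 states the problem. Section 3 constructs virtual dynamics on a lattice. Section 4 shows that the plants can execute these dynamics from local measurements and proves the main theorem. Section 5 contains two examples, and Section 6 lists open questions.

**Notation.** The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $\|x\|_A=\inf_{y\in A}\|x-y\|$, and $\operatorname{dist}(A,B)$ for the distance between two sets. Infima over empty sets equal $\infty$. Hybrid systems are understood as in Goebel et al. (2012), and we omit the jump counter. Jumps occur as soon as they are enabled. Simultaneous jumps of different agents occur one after another, in any order.

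## 2. Problem formulation

We consider $N\ge1$ agents
$$\dot x_i=f_i(x_i,u_i),\qquad z_i=h_i(x_i)\in\mathbb R^p,\qquad p\ge2, \tag{1}$$
with locally Lipschitz maps $f_i$ and targets $g_i\in\mathbb R^p$. State and input dimensions may differ between agents.

**Assumption 1** (Lanza and Braun, 2024, As. 1). For each agent and each $\zeta\in\mathbb R^p$, the set
$$G_i(\zeta)=\{x \mid h_i(x)=\zeta,\ f_i(x,u)=0\text{ for some }u\}$$
is nonempty. The maps $h_i$ and $G_i$ are Lipschitz with a constant $L_i$. ∘

Consequently,
$$\|h_i(x)-\zeta\|\le L_i\|x\|_{G_i(\zeta)},\qquad \|x\|_{G_i(\zeta')}\le\|x\|_{G_i(\zeta)}+L_i\|\zeta'-\zeta\|. \tag{2}$$

Agent $i$ occupies $K_i+z_i$, where $K_i\subset\mathbb R^p$ is compact and contains $0$. The obstacles form an arbitrary closed set $O\subset\mathbb R^p$. Define
$$c_{ij}(y,y')=\operatorname{dist}(K_i+y,K_j+y'),\qquad c_{i0}(y)=\operatorname{dist}(K_i+y,O).$$
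These functions are $1$-Lipschitz in each argument. The *clearance* $\operatorname{clr}(y)$ of a configuration $y=(y_1,\dots,y_N)$ is the minimum of all $c_{i0}(y_i)$ and all $c_{ij}(y_i,y_j)$ with $i\ne j$. A collision means zero clearance.

The agents share the coordinate frame and a design parameter $\delta>0$. We set $\eta=\delta/\sqrt p$.

**Assumption 2** (Measurements). Agent $i$ knows its own model, body, state and target, and the points of $O$ within distance $6\delta$ of its body. It *senses* agent $j\ne i$ if $c_{ij}(z_i,z_j)\le6\delta$. It then obtains the shape $K_j$ and an estimate $\hat z_j$ with $\|\hat z_j-z_j\|\le\eta/10$. ∘

The measurement errors are otherwise arbitrary. Identities, velocities, targets and controller states of other agents are not available.

**Assumption 3** (Clocks). Agent $i$ has a clock $\tau_i$ with $\tau_i(0)\in[0,\kappa]$ and $\dot\tau_i\in[1/\kappa,\kappa]$, where $\kappa\ge1$ is unknown. ∘

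We call the clocks *aligned* if, in addition, $|\tau_i(t)-t|\le\kappa$ for all $i$ and $t$.

**Definition 1.** A configuration $y^0$ is *$\delta$-feasible with radius $R$* if a continuous path $y(\cdot)$ leads from $y^0$ to $g=(g_1,\dots,g_N)$ with $\operatorname{clr}(y(s))\ge7\delta$ and $\|y_i(s)\|_\infty\le R$ for all $s$ and $i$. ◁

**Problem 1.** Design for each agent a controller with a reference $\zeta_i\in\mathbb R^p$, using only the information above, such that the following hold whenever $\zeta(0)$ is $\delta$-feasible and the initial tracking errors are small:

1. $\zeta(t)=g$ after a finite time;
2. $\operatorname{clr}(z(t))>0$ for all $t\ge0$;
3. $z(t)\to g$ as $t\to\infty$.

**Remark 2.1.** Feasibility is necessary up to the choice of $\delta$. If $\operatorname{clr}(g)>0$ and any controller, centralized or not, achieves items 2 and 3, then $z([0,\infty))\cup\{g\}$ is a compact path with positive clearance. Hence $z(0)$ is $\delta$-feasible for all sufficiently small $\delta$. ⋄

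## 3. Control laws for virtual dynamics

We first solve a discrete version of Problem 1. Throughout this section, $\operatorname{clr}(g)\ge7\delta$.

### 3.1 Lattice configurations

Let $\Lambda=\eta\mathbb Z^p$. The *cell* of $b\in\Lambda$ is the cube $Q(b)=b+[-\eta/2,\eta/2]^p$, which has diameter $\delta$. An *edge* is a pair of lattice points at distance $\eta$. Agent $i$ fixes $\gamma_i\in\Lambda$ with $g_i\in Q(\gamma_i)$, so that $\operatorname{clr}(\gamma)\ge6\delta$.

A configuration $a\in\Lambda^N$ is *admissible* if $\operatorname{clr}(a)\ge2\delta$. Then $\|a_i-a_j\|\ge2\delta>\eta$ for $i\neq j$, because $0\in K_i\cap K_j$. Thus every edge contains at most one agent.

For $m\ge1$, let $\Lambda_m=\{b\in\Lambda\mid\|b\|_\infty\le2^m\eta\}$, and let $E_m$ be the set of edges in $\Lambda_m$. A *move* takes one agent along one edge and leads from an admissible configuration to an admissible one. If $\gamma\in\Lambda_m^N$, let $\mathcal A_m$ be the set of configurations connected to $\gamma$ by moves along edges in $E_m$.

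**Lemma 3.1.** Let $y^0$ be $\delta$-feasible with radius $R$, let $a^0\in\Lambda^N$ satisfy $y_i^0\in Q(a_i^0)$ for all $i$, and let $2^m\ge R/\eta+1$. Then $a^0\in\mathcal A_m$.

*Proof.* Sample the path at points $s_l$ between which each agent moves by less than $\eta$ in the maximum norm. Choose $a_i^l\in\Lambda$ with $y_i(s_l)\in Q(a_i^l)$, starting at $a^0$ and ending at $\gamma$. These points lie in $\Lambda_m$. Corresponding coordinates of $a^l$ and $a^{l+1}$ differ by less than $2\eta$, hence by at most $\eta$.

Pass from $a^l$ to $a^{l+1}$ by changing one coordinate at a time. Agent $i$ stays within $3\delta/2$ of $y_i(s_l)$, so every intermediate configuration has clearance at least $4\delta$. ∎

### 3.2 Virtual dynamics with random inputs

Each agent has a logic variable $\rho_i$. It is *awake* if $\rho_i=1$ and *asleep* if $\rho_i=0$. The input of the virtual dynamics is a *letter*, which is either an edge or the symbol $\mathsf P$, for "park". Letters address locations, so the agents need no labels.

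**Definition 2** (Virtual dynamics). A letter $w$ updates a state $(a,\rho)$, with $a$ admissible, in two steps.

- *Waking.* Set $\rho_i=1$ for every $i$ such that $a_i\ne\gamma_i$ or $c_{ij}(a_i,a_j)\le4\delta$ for some $j\ne i$.
- *Acting.* If $w=\mathsf P$, set $\rho=0$. If $w=\{a_i,b\}$ for an awake agent $i$, replace $a_i$ by $b$ if the result is admissible. In all other cases nothing changes. ◁

Since $\operatorname{clr}(\gamma)\ge6\delta$, the state $(\gamma,0)$ is *absorbing*, that is, fixed by every letter.

Fix a nondecreasing sequence of positive integers $\bar N_m$, and put $S_m=(2|\Lambda_m|)^{\bar N_m}$. In the rest of this section we write $S=S_m$. Note that
$$|E_m|\le p|\Lambda_m|\le|\Lambda_m|^2\le S^2/4 .$$
A *random block* consists of $\ell$ independent, uniformly distributed edges of $E_m$, followed by $\mathsf P$. The length $\ell$ is independent of the edges and uniform on $\{0,\dots,S^4-1\}$.

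**Lemma 3.2.** Let $\gamma\in\Lambda_m^N$ and $N\le\bar N_m$. From every state in $\mathcal A_m\times\{0,1\}^N$, a random block leads to $(\gamma,0)$ with probability at least $1/(2S^4)$.

*Proof.* Apply an infinite sequence of independent uniform edges, and let $t^*$ be the number of letters after which $a=\gamma$ for the first time. Let $A$ be the set of agents that are awake after a waking step. It can only grow, and it is nonempty while $a\ne\gamma$. The time before $t^*$ therefore splits into at most $N$ stages with constant $A$. We bound the expected length of a stage.

Consider the admissible configurations in $\Lambda_m^N$ with $a_j=\gamma_j$ for all $j\notin A$. On this set, each edge acts as an involution: it contains at most one agent, and it reverses any move that it has caused. Let $C$ be the orbit, under these involutions, of the configuration $a$ at the beginning of the stage.

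We claim that $C$ contains a configuration that ends the stage. This means either $\gamma$, or a configuration with $c_{ij}\le4\delta$ for some $i\in A$ and $j\notin A$.

Take a sequence of moves from $a$ to $\gamma$ within $\mathcal A_m$. Modify it by holding every agent $j\notin A$ at $\gamma_j$. The modified sequence still leads from $a$ to $\gamma$. Stop it at the first configuration that ends the stage. Up to and including this configuration:

- all constraints that involve only agents in $A$ and obstacles hold, as in the original sequence;
- all constraints that involve only the other agents and obstacles hold, as in $\gamma$;
- each mixed pair has distance more than $4\delta-\eta\ge2\delta$.

The stopped sequence is thus admissible and lies in $C$, which proves the claim.

Until the stage ends, the configuration follows the Markov chain on $C$ generated by the involutions. This chain is symmetric and irreducible, so every state has mean return time $|C|$. Each possible transition has probability at least $1/|E_m|$. Conditioning the return time on the first step shows that the mean hitting time between adjacent states is at most $|E_m||C|$. Summing along a path, every mean hitting time is at most $|E_m||C|^2$.

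By the strong Markov property,
$$\mathbb E\,t^*\le N|E_m||\Lambda_m|^{2N}\le S^4/16,$$
where we used $N\le4^{N-1}$. Markov's inequality gives $t^*<S^4$ with probability at least $1/2$. Given this event, $\ell=t^*$ has probability $S^{-4}$, and then the letter $\mathsf P$ produces $(\gamma,0)$. ∎

### 3.3 A deterministic schedule

Call a finite automaton over the alphabet $E_m\cup\{\mathsf P\}$ *fast* if it has at most $S$ states, one of which is absorbing and is reached by a random block from every state with probability at least $1/(2S^4)$.

**Lemma 3.3.** There is a word $W_m$ of length $4S^{12}$ that takes every state of every fast automaton to its absorbing state.

*Proof.* By adding states that every letter sends to the absorbing state, we may assume that the state set is $\{1,\dots,S\}$. There are at most $S^2$ letters. Hence there are at most $S^{S^3+1}\le e^{S^4}$ pairs of a transition table and an initial state.

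Concatenate $4S^8$ independent random blocks. For a given fast automaton and initial state, this word fails with probability at most
$$\big(1-1/(2S^4)\big)^{4S^8}\le e^{-2S^4}.$$
By the union bound, some realization works for all pairs. Its length is at most $4S^{12}$, and appending copies of $\mathsf P$ does no harm. ∎

The property in Lemma 3.3 can be checked in finitely many steps, so a canonical $W_m$ is computable. The *schedule* is
$$w_1w_2w_3\cdots=W_1W_2W_3\cdots ,$$
and we call $W_m$ its *level $m$*. It depends only on $p$, $\delta$ and the sequence $(\bar N_m)$.

**Theorem 3.1.** If $\gamma\in\Lambda_m^N$ and $N\le\bar N_m$, then $W_m$ takes every state in $\mathcal A_m\times\{0,1\}^N$ to $(\gamma,0)$.

*Proof.* This set is invariant under the letters in $E_m\cup\{\mathsf P\}$ and has at most $S_m$ elements. It forms a fast automaton by Lemma 3.2, so Lemma 3.3 applies. ∎

## 4. Lyapunov based feedback law

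We now connect the virtual dynamics to the plants. The index $i$ is dropped where only one agent is involved.

**Assumption 4** (Lanza and Braun, 2024, As. 3). For each agent there are $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$, a locally Lipschitz feedback $u_\zeta(x)$, and a locally Lipschitz function $V_\zeta(x)$ that is continuously differentiable in $x$. For every fixed $\zeta$, the system $\dot x=f(x,u_\zeta(x))$ is forward complete, and for all $x$,
$$\alpha_1(\|x\|_{G(\zeta)})\le V_\zeta(x)\le\alpha_2(\|x\|_{G(\zeta)}),\qquad \langle\nabla V_\zeta(x),f(x,u_\zeta(x))\rangle\le-\alpha_3(V_\zeta(x)).\quad\circ$$

### 4.1 Reference updates

Each agent applies $u=u_\zeta(x)$ and uses the constants
$$\bar v=\alpha_1\Big(\frac{\eta}{10L}\Big),\qquad \sigma=\frac{\alpha_2^{-1}(\bar v)}{2L},\qquad v=\alpha_1(L\sigma).$$
Its reference is piecewise constant and changes only through the following routine.

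> $\operatorname{go}(y)$: Wait until $V_\zeta(x)\le v$. If $\zeta=y$, stop. Otherwise shift $\zeta$ toward $y$ by the distance $\min\{\sigma,\|y-\zeta\|\}$, and repeat.

**Lemma 4.1.** If $V_\zeta(x)\le\bar v$ initially, then $V_\zeta(x)\le\bar v$ and $\|z-\zeta\|\le\eta/10$ at all times. Moreover, a call of $\operatorname{go}(y)$ with $\|y-\zeta\|\le\delta$ stops within time $(\delta/\sigma+2)\bar v/\alpha_3(v)$.

*Proof.* The function $V$ does not increase during flows. Before a shift from $\zeta$ to $\zeta'$ we have $\|x\|_{G(\zeta)}\le L\sigma$. By (2), $\|x\|_{G(\zeta')}\le2L\sigma$, so $V_{\zeta'}(x)\le\alpha_2(2L\sigma)=\bar v$. Again by (2), $\|z-\zeta\|\le L\alpha_1^{-1}(\bar v)=\eta/10$.

A call contains at most $\delta/\sigma+2$ waiting periods. In each of them $\dot V\le-\alpha_3(v)$, so each lasts at most $\bar v/\alpha_3(v)$. ∎

No bound on $x$ is used here. Let $\Theta$ be twice the largest of these time bounds over all agents. The agents do not need to know $\Theta$.

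### 4.2 The overall controller

For $b\in\Lambda$ and a sensed agent $j$, agent $i$ computes
$$\hat c_{ij}(b)=\min\{c_{ij}(b,b')\mid b'\in\Lambda,\ \|b'-\hat z_j\|_\infty\le0.7\eta\}.$$
If $j$ is not sensed, then $\hat c_{ij}(b)=\infty$. *Tick $k$* of agent $i$ occurs when $\tau_i=T_k$. We take $T_k=k!$, or alternatively $T_k=k^2$ if the clocks are aligned.

**Definition 3** (Controller). Agent $i$ stores $\zeta_i\in\mathbb R^p$, $a_i\in\Lambda$ and $\rho_i\in\{0,1\}$. Initially $\zeta_i\in Q(a_i)$, the value of $\rho_i$ is arbitrary, and the agent calls $\operatorname{go}(\zeta_i)$. It ignores ticks that occur while it is still executing an instruction. Otherwise it proceeds as follows.

- *Tick $2l-1$.* If $a_i\ne\gamma_i$ or $\hat c_{ij}(a_i)\le4\delta$ for some $j$, set $\rho_i=1$. Then call $\operatorname{go}(a_i)$ if $\rho_i=1$, and $\operatorname{go}(g_i)$ if $\rho_i=0$.
- *Tick $2l$, with $w_l=\mathsf P$.* Set $\rho_i=0$.
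- *Tick $2l$, with $w_l=\{a_i,b\}$ and $\rho_i=1$.* Call $\operatorname{go}((a_i+b)/2)$. Then set $a_i=b$ if
$$c_{i0}(b)\ge2\delta\quad\text{and}\quad\hat c_{ij}(b)\ge2\delta\ \text{ for all }j\ne i. \tag{3}$$
Finally, call $\operatorname{go}(a_i)$.

At all other ticks the agent does nothing. ◁

An agent changes its cell only while its reference lies on the common face of the two cells. This lets its neighbors locate its cell without any synchronization.

**Lemma 4.2.** Let $V_{\zeta_j}(x_j)\le\bar v_j$ initially for all $j$. Then $\zeta_j\in Q(a_j)$ and $\|z_j-a_j\|\le0.6\delta$ at all times. Moreover, whenever $b\in\Lambda$ satisfies $\zeta_i\in Q(b)$, the following hold for $j\ne i$.

(a) If $j$ is not sensed by $i$, then $c_{ij}(b,a_j)>4\delta$.

(b) If $j$ is sensed by $i$, then $c_{ij}(b,a_j)-\delta\le\hat c_{ij}(b)\le c_{ij}(b,a_j)$.

(c) If $j$ is sensed by $i$ and $\zeta_j=a_j$, then $\hat c_{ij}(b)=c_{ij}(b,a_j)$.

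*Proof.* Every call of $\operatorname{go}$ by agent $j$ has its argument in the convex set $Q(a_j)$. When $a_j$ changes, $\zeta_j$ belongs to both cells. Hence $\zeta_j\in Q(a_j)$ always, and Lemma 4.1 gives $\|z_j-a_j\|\le\delta/2+\eta/10\le0.6\delta$. In the same way $\|z_i-b\|\le0.6\delta$. For an agent that is not sensed this yields $c_{ij}(b,a_j)>4.8\delta$, which is (a).

For a sensed agent, $\|\hat z_j-\zeta_j\|\le0.2\eta$, so $\|\hat z_j-a_j\|_\infty\le0.7\eta$. Thus $a_j$ is one of the points $b'$ in the definition of $\hat c_{ij}$. Any such $b'$ satisfies $\|b'-a_j\|_\infty\le1.4\eta$. Both are lattice points, so $\|b'-a_j\|_\infty\le\eta$ and $\|b'-a_j\|\le\delta$. This proves (b).

If $\zeta_j=a_j$, then $\|b'-a_j\|_\infty\le0.9\eta$, which forces $b'=a_j$. This proves (c). ∎

The first condition in (3) involves only obstacle points within $2.6\delta$ of the agent's body. It can therefore be evaluated under Assumption 2. By (a) and (b), passing (3) preserves admissibility, regardless of what the other agents are doing. Hence:
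$$\text{if } a(0)\text{ is admissible, then every change of } a \text{ is a move.} \tag{4}$$

Next we show that the closed loop eventually reproduces the virtual dynamics exactly, despite measurement errors and clock drift. Ticks $2l-1$ and $2l$ form *round $l$*.

**Lemma 4.3.** Suppose, in addition to the hypothesis of Lemma 4.2, that $a(0)$ is admissible and $\operatorname{clr}(g)\ge7\delta$. There is a $k_0$ such that the rounds $l\ge k_0+2$ take place one after another, and round $l$ updates $(a,\rho)$ by the letter $w_l$ as in Definition 2. For $T_k=k^2$ we can take $k_0=\lceil\kappa+\Theta\rceil$.

*Proof.* For large $k$, tick $k$ of every agent occurs in the time interval $[k!/\kappa-1,\kappa k!]$, or in $[k^2-\kappa,k^2+\kappa]$, respectively. In both cases there is a $k_0$ such that, for all $k\ge k_0$, every tick $k+1$ comes more than $\Theta$ after every tick $k$. In the second case $k_0=\lceil\kappa+\Theta\rceil$ works.

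An instruction contains at most two calls of $\operatorname{go}$, each within one cell, so it lasts at most $\Theta$. Thus all agents are idle before any tick $k_0+1$. By induction, each tick $k>k_0$ is accepted and completed by all agents before any tick $k+1$ occurs.

Let $l\ge k_0+2$. Round $l-1$ was executed in full, so every agent with $a_j\ne\gamma_j$ has $\zeta_j=a_j$. This remains true while tick $2l-1$ is executed.

*Tick $2l-1$.* If $a_i\ne\gamma_i$, then both the controller and Definition 2 set $\rho_i=1$. Let $a_i=\gamma_i$, and consider $j\ne i$.

- If $a_j=\gamma_j$, then $c_{ij}(a_i,a_j)\ge6\delta$ and $\hat c_{ij}(a_i)\ge5\delta$. Neither rule wakes $i$ because of $j$.
- If $a_j\ne\gamma_j$, then $\zeta_j=a_j$. By Lemma 4.2(a) and (c), $\hat c_{ij}(a_i)\le4\delta$ holds exactly when $c_{ij}(a_i,a_j)\le4\delta$.

So this tick performs the waking step. Afterwards every awake agent has $\zeta_j=a_j$, and every sleeping agent has $c_{ij}(a_i,a_j)>4\delta$ for all $i\neq j$.

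*Tick $2l$.* The case $w_l=\mathsf P$ is immediate. Otherwise at most one agent $i$ responds, with $w_l=\{a_i,b\}$. If it passes (3), the new configuration is admissible by (4).

Conversely, suppose that the new configuration is admissible. Then $c_{i0}(b)\ge2\delta$. For awake $j$, Lemma 4.2(c) gives $\hat c_{ij}(b)\ge2\delta$. For sleeping $j$, Lemma 4.2(b) gives $\hat c_{ij}(b)>4\delta-\eta-\delta\ge2\delta$. Thus (3) holds, and the tick performs the acting step. ∎

### 4.3 Avoidance and convergence

**Theorem 4.1.** Let Assumptions 1 to 4 hold, and let $V_{\zeta_i(0)}(x_i(0))\le\bar v_i$ for all $i$. Apply the controller of Definition 3 with $\bar N_m=m$, or with $\bar N_m=\bar N$ if a bound $\bar N\ge N$ is known. Then every maximal solution has the following properties.

(i) It exists for all $t\ge0$ and has finitely many jumps on bounded time intervals.

(ii) If $\operatorname{clr}(\zeta(0))\ge3\delta$, then $\operatorname{clr}(z(t))\ge0.8\delta$ for all $t\ge0$.

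(iii) If $\zeta(0)$ is $\delta$-feasible with radius $R$, then there is a finite $T$ such that $(\zeta(t),\rho(t))=(g,0)$ for all $t>T$. Moreover, $z(t)\to g$.

(iv) If, in (iii), the clocks are aligned and $T_k=k^2$, then with $D=R/\eta+\kappa+\Theta+3$ we can take
$$T=(9D)^{26p\bar N}\ \text{ for }\bar N_m=\bar N,\qquad T=2^{78p\max\{N,\lceil\log_2D\rceil\}^2}\ \text{ for }\bar N_m=m.$$

*Proof.* (i) A bounded time interval contains finitely many ticks, and each tick causes finitely many jumps. Between jumps the references are constant, so the flow is forward complete by Assumption 4.

(ii) Since $\|a_i(0)-\zeta_i(0)\|\le\delta/2$, the configuration $a(0)$ is admissible. By (4), $a$ remains admissible. Lemma 4.2 then gives $\operatorname{clr}(z)\ge2\delta-1.2\delta$.

(iii) Choose $m\ge2$ with
$$2^m\ge\max\{R/\eta+1,\ k_0+2\},\qquad \bar N_m\ge N. \tag{5}$$
Level $m$ is preceded by at least $4S_{m-1}^{12}\ge2^m$ letters. So Lemma 4.3 applies to all rounds from the beginning of level $m$ on.

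By Lemma 3.1, $a(0)\in\mathcal A_m$. Before level $m$, the configuration changes only by moves along edges of earlier levels, and these edges belong to $E_m$. By (4), this includes the initial period in which the agents may act out of order. Hence $a\in\mathcal A_m$ when level $m$ begins.

By Theorem 3.1, $(a,\rho)=(\gamma,0)$ when level $m$ ends, and this state is absorbing. At the next tick every agent calls $\operatorname{go}(g_i)$, after which its reference never changes. Then $\dot V\le-\alpha_3(V)$ implies $V\to0$, and (2) yields $z_i(t)\to g_i$.

(iv) Condition (5) holds if $2^m\ge D$ and $\bar N_m\ge N$, and then $m\ge2$. The level lengths at least double, so level $m$ ends after at most $8S_m^{12}$ rounds. The following tick has index at most $17S_m^{12}$. It is completed by time
$$289S_m^{24}+\kappa+\Theta\le290S_m^{24}\le S_m^{26},$$
because $\kappa+\Theta\le2^m\le S_m$ and $S_m\ge162$.

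For $\bar N_m=\bar N$, take $m=\lceil\log_2D\rceil$. Then $2|\Lambda_m|\le2(4D+1)^p\le(9D)^p$, so $S_m\le(9D)^{p\bar N}$.

For $\bar N_m=m$, take $m=\max\{N,\lceil\log_2D\rceil\}$. Then $2|\Lambda_m|\le2^{3pm}$, so $S_m\le2^{3pm^2}$. ∎

For a single agent the initial tracking error need not be small.

**Corollary 4.1.** Let $N=1$, let Assumptions 1 to 4 hold, and let $\zeta(0)$ be $\delta$-feasible. Then (i) and (iii) hold for every $x(0)$. No collision occurs if the set $\{x\mid V_{\zeta(0)}(x)\le V_{\zeta(0)}(x(0))\}$ contains no colliding state.

*Proof.* The initial call of $\operatorname{go}$ holds $\zeta$ fixed until $V\le v$. This takes at most $V_{\zeta(0)}(x(0))/\alpha_3(v)$ units of time, during which $x$ stays in the stated set. Afterwards Lemmas 4.1 and 4.2 apply. The remaining arguments are unchanged once this time is added to $\Theta$. ∎

In Lanza and Braun (2024), $K_1=\{0\}$, and the obstacles are balls inside disjoint safety balls with margins $\delta_k$. For $p\ge2$, the complement of the open safety balls is path connected. All of its points are therefore $\delta$-feasible if $7\delta\le\min_k\delta_k$. Their condition $V_{\zeta(0)}(x(0))\le d(\zeta(0))$ implies the sublevel set condition of Corollary 4.1. So the corollary gives completeness of solutions, obstacle avoidance and convergence from their initial conditions, without assuming that $x$ is bounded.

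Feasibility is also automatic for fleets of balls if the obstacles are far enough apart. The proof uses an expanding flow, in the spirit of Baryshnikov et al. (2014).

**Corollary 4.2.** Let the bodies be balls of radii $s_i\ge0$ centered at $z_i$. Let $O$ consist of finitely many closed balls with centers $q_k$ and radii $r_k$ such that
$$\|q_k-q_l\|>r_k+r_l+7\delta+\sum_{i=1}^N(2s_i+7\delta)\qquad(k\ne l).$$
Under the hypotheses of Theorem 4.1, its conclusions (i) to (iii) hold whenever $\zeta(0)$ and $g$ have clearance at least $7\delta$.

*Proof.* We show that $\{\operatorname{clr}\ge7\delta\}$ is path connected. With $\beta_i=s_i+3.5\delta$, this is the set on which all ratios
$$\frac{\|y_i-y_j\|}{\beta_i+\beta_j},\qquad\frac{\|y_i-q_k\|-r_k-3.5\delta}{\beta_i}$$
are at least $1$. The set $U$ on which they are all positive consists of $N$ distinct points outside finitely many disjoint closed balls. It is path connected because $p\ge2$.

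Given $y\in U$, link two objects if their ratio is at most $1$. By the gap condition, each component of this graph contains at most one obstacle. Give agent $i$ the velocity $y_i-q$, where $q$ is the center of the obstacle in its component, or $0$ if there is none. Near $y$, this affine field satisfies $\dot\vartheta\ge\vartheta$ for every ratio $\vartheta\le1$.

Convex combinations preserve this property. A partition of unity therefore yields a smooth field on $U$ with the same property and with linear growth. Its flow is forward complete in $U$ and leaves $\{\operatorname{clr}\ge7\delta\}$ invariant. It carries any compact path in $U$ into this set in finite time. The carried path, together with the trajectories of its endpoints, gives the required connection. ∎

**Remark 4.1.** Statement (4) does not depend on which edges are requested, or when. The agents may therefore begin with finitely many moves proposed by any fast heuristic, each subject to (3). These moves lie in $E_m$ for large $m$, so (i) to (iii) remain valid, with the schedule serving as a fallback. ⋄

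## 5. Illustrations

### 5.1 The continuous governor can stall

The reference of Lanza and Braun (2024) obeys
$$\dot\zeta=\max\{0,\ell(d(\zeta)-V_\zeta(x))\}\,\bar\mu,$$
where $\bar\mu=-\zeta/\|\zeta\|$ away from the obstacles and for $\|\zeta\|\ge c$. We show that their boundedness hypothesis cannot be deleted for this controller. Take $\ell=c=1$.

Let $x=(z,\theta)\in\mathbb R^2\times\mathbb R$ and $\dot x=u$, so that $G(\zeta)=\{\zeta\}\times\mathbb R$. With $\chi=e^\theta(\zeta_1-1)$, choose
$$V_\zeta(x)=e^{-4\sin(\chi-1)}\|z-\zeta\|^2,\qquad \dot\theta=1,\qquad \dot z=-\big(k(\theta)-2\chi\cos(\chi-1)\big)(z-\zeta).$$
For $\theta\ge0$ put
$$E(\theta)=\sqrt{2-e^{-\theta}},\qquad k(\theta)=2+e^{-\theta}\Big(\frac1{E(\theta)}-\frac1{2E(\theta)^2}\Big)\ge2,$$
and put $k(\theta)=k(0)$ for $\theta<0$. For fixed $\zeta$ we have $\dot\chi=\chi$, and hence $\dot V=-2kV\le-4V$. So Assumptions 1 and 4 hold.

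Place one obstacle so far away that it is inactive along the segment from $(2,0)$ to the origin. The safety threshold $d$ can then be chosen equal to $2$ on this segment. Substitution shows that
$$\theta(t)=t,\qquad\zeta(t)=(1+e^{-t},0),\qquad z(t)=\zeta(t)+(E(t),0)$$
is a closed-loop solution, with $\chi=1$ and $d-V=e^{-t}>0$. It starts in the safe set, but its output tends to $(1+\sqrt2,0)$ and not to the origin. With the controller of Definition 3, the same plant and feedback converge by Corollary 4.1.

### 5.2 The order of the exponent is optimal

**Proposition 5.1.** Let $p\ge2$, $N\ge1$ and $\delta>0$, and let $\nu\ge4$ be an even integer. There are bodies, obstacles, targets and a $\delta$-feasible start with radius $R\le21000N\nu\delta$ with the following property. In every collision-free motion that brings all agents within $\delta$ of their targets, some agent travels a distance of at least
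$$\delta\,(\nu^{\lfloor p/2\rfloor}-3)^N.$$

*Proof. Construction.* Put $\bar p=\lfloor p/2\rfloor$, $M=\nu^{\bar p}$ and $H=1000\delta$. Let $\varphi:[0,M-1]\to\mathbb R^{\bar p}$ be a Hamiltonian path of the grid $H\{0,\dots,\nu-1\}^{\bar p}$. It is parametrized with speed $H$, so that integers correspond to vertices. Grid edges without a common vertex are at least $H$ apart, and hence
$$\|\varphi(s)-\varphi(s')\|<H\quad\Longrightarrow\quad|s-s'|\le2\|\varphi(s)-\varphi(s')\|/H. \tag{6}$$

Let $\varphi_i$ be $\varphi$ placed in the first $\bar p$ coordinates of $\mathbb R^p$ for odd $i$, and in the next $\bar p$ coordinates for even $i$. Let $\psi$ be a continuous self-map of $[0,M-1]$ that equals $0$ within $1/4$ of even integers and $M-1$ within $1/4$ of odd integers. Define
$$\Gamma_i=\{\varphi_i(\psi(s))-\varphi_{i+1}(s)\mid s\in[0,M-1]\},\qquad \Sigma(\Gamma)=\{y\mid\|y\|_\Gamma=7\delta\}.$$
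With $o=(10\nu H,0,\dots,0)$, set
$$O=\bigcup_{i=1}^N\big(2i\,o+\Sigma(\operatorname{im}\varphi_i)\big),\qquad K_i=\{0,o\}\cup\big(-o+\Sigma(\Gamma_{i-1})\big),$$
where the last set is omitted for $i=1$. Write $z_i=2i\,o+\omega_i$. The start is $\omega_i=\varphi_i(0)$, and the target is $\omega_i=\varphi_i(M-1)$.

*Feasibility.* Let $s_N$ run from $0$ to $M-1$, and put $s_i=\psi(s_{i+1})$ and $\omega_i=\varphi_i(s_i)$. Since $M-1$ is odd, this path joins the start to the target.

In the first coordinate, each piece of a body or obstacle stays within $3\nu H$ of one multiple of $o$. Pieces at different multiples are thus far apart. The pieces at $2i\,o$ are the point $z_i$ and the $i$th obstacle. Those at $(2i+1)o$ are the point $z_i+o$ and, for $i<N$, the copy of $\Sigma(\Gamma_i)$ carried by agent $i+1$. Both pairs are at least $7\delta$ apart, because $\omega_i\in\operatorname{im}\varphi_i$ and $\omega_i-\omega_{i+1}\in\Gamma_i$. The radius is at most $21N\nu H$.

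*Lower bound.* A collision-free motion cannot cross the sets $\Sigma(\cdot)$. Therefore, at all times,
$$\|\omega_i\|_{\operatorname{im}\varphi_i}<7\delta,\qquad\|\omega_i-\omega_{i+1}\|_{\Gamma_i}<7\delta .$$
Divide time into intervals on which each $\omega_i$ varies by less than $\delta$. At their endpoints choose $s_i$ with $\|\omega_i-\varphi_i(s_i)\|<7\delta$, beginning with $0$ and ending with $M-1$. Interpolate linearly. By (6), this gives continuous functions $s_i$ with $\|\omega_i-\varphi_i(s_i)\|\le38\delta$.

At each time there is thus an $s$ with
$$\big\|[\varphi_i(s_i)-\varphi_i(\psi(s))]-[\varphi_{i+1}(s_{i+1})-\varphi_{i+1}(s)]\big\|<83\delta .$$
The two brackets are orthogonal, so (6) gives $|s_i-\psi(s)|<1/4$ and $|s_{i+1}-s|<1/4$. Hence $s_i<1/4$ whenever $s_{i+1}$ is an even integer, and $s_i>M-5/4$ whenever $s_{i+1}$ is an odd integer.

Call a passage of $s_i$ between these two end intervals a *sweep*. During a sweep, $s_{i+1}$ reaches the integers $1,\dots,M-2$ in increasing or decreasing order. This forces $M-3$ successive sweeps of $s_i$. Agent $N$ makes one sweep, so agent $1$ makes at least $(M-3)^{N-1}$. In each of them it travels at least $(M-3)(H-76\delta)\ge(M-3)\delta$. ∎

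The plants $\dot z_i=u_i/\max\{1,\|u_i\|\}$ have speed at most one. They satisfy Assumptions 1 and 4 with $u_\zeta(z)=\zeta-z$ and $V_\zeta(z)=\|z-\zeta\|^2$. Fix $p$, $N$, $\delta$ and $\kappa$, and let $\nu\to\infty$. Then $D=O(\nu)$, and every controller needs time $\Omega(D^{\lfloor p/2\rfloor N})$ to come within $\delta$ of the targets. This includes a central planner that knows the whole instance. For $\bar N=N$, the exponent in Theorem 4.1(iv) is therefore optimal up to an absolute constant factor.

## 6. Conclusions and outlook

Under the Lyapunov assumptions used for a single plant, a fleet with a common frame, local measurements and small initial tracking errors can solve every reach-and-avoid problem with clearance $7\delta$ without communicating. For aligned clocks and a known fleet size, the lack of a map and of communication changes the worst-case exponent of the arrival time by at most a constant factor.

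Three questions remain. Our lower bound uses disconnected bodies, and better bounds may hold for balls. Without a bound on $N$, our exponent is quadratic in $N$. For drifting clocks we prove finite arrival times, but the factorial tick times give no singly exponential bound.

## References

Aleliunas, R., Karp, R.M., Lipton, R.J., Lovász, L., and Rackoff, C. (1979). Random walks, universal traversal sequences, and the complexity of maze problems. *Proc. FOCS*.

Baryshnikov, Y., Bubenik, P., and Kahle, M. (2014). Min-type Morse theory for configuration spaces of hard spheres. *Int. Math. Res. Not.*

Berkane, S., Bisoffi, A., and Dimarogonas, D.V. (2021). Obstacle avoidance via hybrid feedback. arXiv:2102.02883.

Brown Kramer, J. and Sabalka, L. (2009). Multidimensional online robot motion. arXiv:0903.4696.

Burridge, R.R., Rizzi, A.A., and Koditschek, D.E. (1999). Sequential composition of dynamically dexterous robot behaviors. *Int. J. Robotics Research*, 18.

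Čáp, M. et al. (2015). Complete decentralized method for on-line multi-robot trajectory planning in valid infrastructures. arXiv:1501.07704.

Chandra, R., Zinage, V., Bakolas, E., Stone, P., and Biswas, J. (2025). Deadlock-free, safe, and decentralized multi-robot navigation in social mini-games via discrete-time control barrier functions. *Autonomous Robots*, 49:12.

Chazelle, B., Ottmann, T., Soisalon-Soininen, E., and Wood, D. (1984). The complexity and decidability of separation. *Proc. ICALP*.

Garone, E., Di Cairano, S., and Kolmanovsky, I. (2017). Reference and command governors for systems with constraints: A survey on theory and applications. *Automatica*, 75.

Goebel, R., Sanfelice, R.G., and Teel, A.R. (2012). *Hybrid Dynamical Systems*. Princeton University Press.

Knepper, R.A. and Rus, D. (2013). On the completeness of ensembles of motion planners for decentralized planning. *Proc. ICRA*.

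Lanza, L. and Braun, P. (2024). Lyapunov based dynamic controller designs for reach-and-avoid problems. arXiv:2411.19607.

Lee, H. et al. (2025). PRISM: Complete online decentralized multi-agent pathfinding with rapid information sharing using motion constraints. arXiv:2505.08025.

Sawant, M. et al. (2023). Hybrid feedback for autonomous navigation in environments with arbitrary non-convex obstacles. arXiv:2304.10598.

Sawant, M. et al. (2024). N-dimensional convex obstacle avoidance using hybrid feedback control. arXiv:2403.11279.

Sinhmar, H., Srivastava, V., and Leonard, N.E. (2026). Neuromorphic decision dynamics for deadlock-free safe navigation in congested environments. arXiv:2610.33271.

Timperi, K.G., LaValle, A.J., and LaValle, S.M. (2024). Universal plans: One action sequence to solve them all! arXiv:2407.02090.

Verginis, C.K. and Dimarogonas, D.V. (2020). Adaptive robot navigation with collision avoidance subject to 2nd-order uncertain dynamics. arXiv:2005.12599.

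Young, H.P. (2009). Learning by trial and error. *Games and Economic Behavior*, 65.

Zhu, F. and Lin, F. (2023). On computing universal plans for partially observable multi-agent path finding. arXiv:2305.16203.
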